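# A quasi-polynomial approximation algorithm for the reliable $h$-paths problem with arc sharing on acyclic networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of choosing at most $h$ origin-destination paths, which may share arcs, so that their total cost is small and at least one of them survives independent arc failures with probability $\tau$. For acyclic networks with arbitrary arc reliabilities, we give a randomized algorithm whose approximation factors depend neither on $h$ nor on the size of the network. On a feasible instance it reaches reliability $(1-\varepsilon)\tau$ while exceeding the optimal cost and the number of paths by a factor $O(\log(1/\varepsilon))$. In the absence of costs it reaches reliability $(1-1/\mathrm e-\varepsilon)\tau$ with at most $h$ paths. For fixed $\varepsilon$, the running time is quasi-polynomial in the input size, $h$ and $1/\tau$. The algorithm generates one path at a time. We show that the associated pricing problem is APX-hard, but that it has a quasi-polynomial approximation scheme once failure scenarios of total probability at most $\varepsilon$ are removed from the benchmark.

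**Keywords** Reliability · Network optimization · Arc sharing · Column generation · Approximation algorithms

## 1 Problem setup

A sender who cannot observe failures in advance can protect a message by transmitting copies along several paths. These paths are often required to be disjoint, which makes their failures independent. The requirement can be expensive, however. It limits the number of copies to the size of a minimum cut, and it forbids the reuse of arcs that are both cheap and dependable. Without it, the paths fail in a correlated way, and the value of each path depends on how it overlaps all the others.

Let $G(N,A)$ be a directed graph with $n$ nodes and $m$ arcs, where parallel arcs are allowed. Arc $e$ has a cost $c_e\ge0$ and is operational with probability $p_e\in(0,1]$, independently of the other arcs. We call an origin-destination path a *route*. The cost of a family $S$ of routes is the sum of the costs of its members, so a shared arc is paid for at each use. Its *joint reliability* $\mathrm{Rel}(S)$ is the probability that some member has all of its arcs operational. The reliable $h$-paths problem with arc sharing, R$h$P-S, asks for a cheapest family of at most $h$ routes with $\mathrm{Rel}(S)\ge\tau$.

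As an example, take ten stages in series, each made of two parallel arcs of reliability $0.9$. At most two disjoint routes exist, and their joint reliability is 57.6%. The four routes that may change sides at the midpoint achieve 69.3%. The 32 routes that may change sides after every second stage achieve 83.2%.

For $h=1$ the problem is a constrained shortest path problem, for which Hassin [10] gives a fully polynomial approximation scheme. Andreas and Smith [1] treat $h=2$ with and without sharing. They prove both versions NP-hard and solve them by nonlinear integer programming. Yallouz and Orda [18] give an approximation scheme for two overlapping paths in a model where only one link can fail. Andreas, Smith and Küçükyavuz [2] solve the disjoint problem for general $h$ by branch-and-price-and-cut, test their methods on acyclic networks, and name arc sharing as a subject for further study. Their reliability constraint becomes linear in the path variables because disjoint paths are independent. That step is unavailable under sharing.

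Joint reliability is a monotone submodular function of $S$, so the greedy rule of Nemhauser et al. [15] applies in principle. Renkens et al. [17] use it to select proofs in probabilistic logic programs, of which routes are a special case, and obtain the factor $1-1/\mathrm e$. Each of their steps searches a possibly exponential set of proofs. Drygala et al. [7] ask when such a search can be avoided in choosing a portfolio of solutions. They obtain a constant factor for matroids with an expected-maximum objective. Related problems include adding arcs to improve two-terminal reliability [12] and estimating the reliability of a fixed network [8].

If all $p_e$ are bounded away from one, then routes of non-negligible reliability have logarithmically many arcs and can be enumerated in quasi-polynomial time. The difficult case is that of highly reliable arcs, where exponentially many routes matter. For arbitrary reliabilities we know of no earlier subexponential algorithm with a guarantee independent of $h$, even on acyclic networks without costs. Our main result provides one.

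**Theorem 1** *Let $G$ be acyclic and $0<\varepsilon<1/2$. Suppose that some family of at most $h$ routes has cost at most $B$, where $B>0$, and joint reliability at least $\tau>0$. Given $h,B,\tau$ and $\varepsilon$, a randomized algorithm finds any one of the following with probability at least $2/3$:*

*(a) at most $Kh$ routes of total cost at most $KB$ and joint reliability at least $(1-\varepsilon)\tau$, where $K=2\ln(2/\varepsilon)+3$;*

*(b) at most $h$ routes of total cost at most $(1+\varepsilon)B$ and joint reliability at least $(0.19-\varepsilon)\tau$;*

*(c) if all costs are zero, at most $h$ routes of joint reliability at least $(1-1/\mathrm e-\varepsilon)\tau$.*

*The running time is $\exp\big((\varepsilon^{-1}\log(2mh/\tau))^{O(1)}\big)$ times a polynomial in the input length.*

There are three contributions behind this theorem. First, we prove that finding the best next route is APX-hard, so the greedy step has no approximation scheme as it stands. Second, we show that the hardness is confined to a set of failure scenarios of small probability, which can be recognized by a local pruning rule. Third, we show that after pruning, a nearly best route can be assembled from polylogarithmically many pieces. Each piece solves a shortest path problem specified by polylogarithmically many sampled scenarios.

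Some of our tools are familiar. Guessing a small sample in order to linearize a nonlinear objective is the method of Arora et al. [3] for dense problems, and our sampling step is Maurey's argument as used by Barman [5]. Guessing intermediate nodes of a path appears, for instance, in Chekuri and Pál [6]. The pruning rule resembles the usual removal of low-degree sets from a hypergraph. What is new is the bound in Sect. 3.3, which uses detours to obtain a substitute for density in every acyclic network.

Section 2 states the pricing result and derives Theorem 1 from it. Section 3 develops the pruning rule, Sect. 4 gives the pricing algorithm, and Sect. 5 lists open questions.

## 2 Path-based model

From now on $G$ is acyclic and its nodes are numbered in topological order. We delete all nodes and arcs that lie on no route, so $n\le m+1$. Paths are identified with their arc sets, and $x(X)=\sum_{e\in X}x_e$ for any arc weights $x$.

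Call $\ell_e=-\ln p_e$ the *length* of arc $e$. A *scenario* is a vector $F\in\mathbf Z_+^A$. We draw its entries as independent Poisson variables with means $\ell_e$, and let arc $e$ fail when $F_e\ge1$. We say that $F$ *misses* $X\subseteq A$ if $F_e=0$ for all $e\in X$, and *hits* $X$ otherwise. Write $F\pm e$ for the result of changing $F_e$ by one. Since $(F_e+1)\Pr(F+e)=\ell_e\Pr(F)$, every nonnegative function $g$ satisfies

$$\mathbf E\sum_{e}F_e\,g(F-e,e)=\mathbf E\sum_e\ell_e\,g(F,e).\tag{1}$$

This is the Mecke equation [14].

*Remark 1* We treat the lengths as rational and assume exact Poisson sampling. Rounding each length by at most $\varepsilon\tau/(100m)$ changes every joint reliability by at most $\varepsilon\tau/100$, and the sampling error can be made negligible. The proof of Theorem 1 leaves room for both.

### 2.1 Pricing

For a route $P$ and a function $\psi$ of the scenario, let

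$$w_P(\psi)=\mathbf E\big[\psi(F)\,\mathbf 1\{F\text{ misses }P\}\big].$$

For a set $\mathcal E$ of scenarios we write $w_P(\mathcal E)=w_P(\mathbf 1_{\mathcal E})$. If $\mathcal E(S)$ is the set of scenarios that hit every route of $S$, then

$$\mathrm{Rel}(S\cup\{P\})-\mathrm{Rel}(S)=w_P(\mathcal E(S)).$$

The *pricing problem* is to maximize this quantity over routes of bounded cost.

**Proposition 1** *For some constant $\alpha<1$, it is NP-hard to approximate the pricing problem within a factor $\alpha$. This holds on acyclic networks with zero costs and optimal value at least $m^{-8}$.*

*Proof* We reduce from maximum cut in a simple graph, which is APX-hard [4,16]. Let the graph have $v$ vertices and at least one edge, where $v$ is large. Place $v$ stages in series. Stage $i$ runs from $u_{i-1}$ to $u_i$ and has two unreliable arcs, $x_i=(u_{i-1},y_i)$ and $\bar x_i=(z_i,u_i)$, each failing with probability $q=v^{-4}$. It also has perfectly reliable arcs $(u_{i-1},z_i)$, $(y_i,z_i)$ and $(y_i,u_i)$.

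A route is determined by the set $Y$ of unreliable arcs that it avoids, and $Y$ can be any set with at most one arc per stage. For each edge $ij$, call the pairs $\{x_i,\bar x_j\}$ and $\{\bar x_i,x_j\}$ *cut pairs*. Let $S$ consist of all routes for which $|Y|\le2$ and $Y$ is not a cut pair.

The route with set $Y$ survives while $S$ fails exactly when the failed arcs form a subset of $Y$ that is a cut pair or has at least three elements. If $Y$ contains $k$ cut pairs, this has probability $q^2\big((1-q)^{2v-2}k+O(1/v)\big)$. The largest $k$ is the size of a maximum cut, and each $Y$ yields a cut of size at least $k$. The optimal value is at least $q^2/2\ge m^{-8}$. □

The scenarios used in this reduction are very rare. The next theorem shows that ignoring rare scenarios always removes the hardness. Call a set $\mathcal D$ of scenarios *decreasing* if $F+e\in\mathcal D$ implies $F\in\mathcal D$.

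**Theorem 2** *Let $G$ be acyclic, let $\mathcal E$ be any set of scenarios given by a membership test, and let $b>0$ and $\varepsilon,\xi\in(0,1/2)$. There is a set $\mathcal E^\circ\subseteq\mathcal E$ with the following properties.*

*(i) $\Pr((\mathcal E\setminus\mathcal E^\circ)\cap\mathcal D)\le\varepsilon\Pr(\mathcal D)$ for every decreasing set $\mathcal D$.*

*(ii) A randomized algorithm using $\exp\big((\varepsilon^{-1}\log(m/\xi))^{O(1)}\big)$ operations and membership tests returns either nothing or a route of cost at most $(1+\varepsilon)b$. If $z=\max\{w_P(\mathcal E^\circ):c(P)\le b\}$ is at least $\xi$, then with probability at least $1-\xi$ it returns a route $P$ with $w_P(\mathcal E)\ge(1-\varepsilon)z$.*

### 2.2 Selecting the routes

We use the ratio rule for budgeted coverage [13].

*Proof of Theorem 1, assuming Theorem 2* Let $S^*$ be the family in the hypothesis, and let $\mathcal D$ be the decreasing set of scenarios that miss some route of $S^*$. Give a route the size $\kappa(P)=1/h+c(P)/B$. The total size of $S^*$ is at most $\kappa^*$, where $\kappa^*=2$ in general and $\kappa^*=1$ in case (c).

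Set $\eta=\varepsilon/20$. Consider the budgets $\min\{B,(1+\eta)^i\eta B/h\}$ for $i\ge0$, which take $J=O(\eta^{-1}\log(h/\eta))$ distinct values. Let $\xi=\eta\tau/(JKh)$.

Start with $S=\emptyset$. In each round, apply Theorem 2 to $\mathcal E=\mathcal E(S)$ for every budget, with accuracy $\eta/J$ and threshold $\xi$. Estimate $w_P(\mathcal E)$ for each returned route to within $\eta\xi/(12h)$ by sampling. Add the route with the largest estimated ratio $w_P(\mathcal E)/\kappa(P)$, or stop if no route is returned. Every returned route has size between $1/h$ and $3$. There will be at most $Kh$ rounds, so all calls and estimates succeed with probability at least $2/3$. Assume that they do.

Let $\Delta=(1-2\eta)\tau-\mathrm{Rel}(S)$, and suppose $\Delta>0$. Let $\mathcal E^*$ be the intersection of the $J$ sets $\mathcal E^\circ$. By property (i),

$$\sum_{P\in S^*}w_P(\mathcal E^*)\ge\Pr(\mathcal D\cap\mathcal E^*)\ge(1-\eta)\Pr(\mathcal D)-\mathrm{Rel}(S)\ge\Delta+\eta\tau .$$

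Terms smaller than $\xi$ contribute at most $\eta\tau$. Hence some $P^*\in S^*$ has $w_{P^*}(\mathcal E^*)\ge\max\{\xi,\kappa(P^*)\Delta/\kappa^*\}$.

The smallest budget $b\ge c(P^*)$ is at most $(1+\eta)c(P^*)+\eta B/h$. The route returned for it therefore has size at most $(1+\eta)^2\kappa(P^*)$ and value at least $(1-\eta)w_{P^*}(\mathcal E^*)$. Its ratio is at least $\xi/6$, so estimation loses at most another factor $1-\eta$. The selected route thus satisfies $w_P(\mathcal E)\ge(1-4\eta)\kappa(P)\Delta/\kappa^*$.

It follows that $\Delta\le(1-2\eta)\tau\exp(-(1-4\eta)x/\kappa^*)$ when $S$ has total size $x$. By concavity,

$$\mathrm{Rel}(S)\ge\big(1-\mathrm e^{-x/\kappa^*}-6\eta\big)\tau.\tag{2}$$

An early stop can occur only when $\Delta\le0$, and the current family then suffices.

For (a), stop as soon as $x\ge2\ln(2/\varepsilon)$, at which point $x\le K$. For (c), stop after $h$ rounds, when $x=\kappa^*=1$. For (b), stop as soon as $x>1$. The last route and the family preceding it both obey the limits in (b). By (2), their reliabilities sum to at least $(1-\mathrm e^{-1/2}-6\eta)\tau$. Estimate both to within $\eta\tau$ and return the better one. □

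## 3 Pruning the scenarios

The remainder of the paper proves Theorem 2. We fix its data and set $\Gamma=\lceil C_0\varepsilon^{-1}\ln(m/\xi)\rceil$, where $C_0$ is a sufficiently large absolute constant. Define

$$\zeta=2^{-\Gamma},\quad\gamma=\Gamma^{-4},\quad\beta_1=\Gamma^{-18},\quad\beta_2=\Gamma^{-50},\quad\Lambda=\Gamma^{128},\quad\delta=\Lambda^{-5},$$

and, for $r=1,2$,

$$\rho_r=\beta_r\Gamma^{-6},\qquad\theta_r=\rho_r^2/2 .$$

Thus $\theta_1=\Gamma^{-48}/2$ and $\theta_2=\Gamma^{-112}/2$. We use freely that $\Gamma$ exceeds any required constant multiple of $1/\varepsilon$, and that $m\Lambda^{10}/\xi\le2^{\Gamma/2}$.

Let $a_e$ be $c_e/b$ rounded up to a multiple of $\varepsilon/(2n)$. Then $c(P)\le b$ implies $a(P)\le1+\varepsilon/2$, and $a(P)\le1+\varepsilon$ implies $c(P)\le(1+\varepsilon)b$. Put $d_e=\ell_e+a_e$. An arc is *small* if $\ell_e>0$ and $d_e\le\delta$.

We will need to estimate, from few samples, the effect of one additional failure on a small arc. In Proposition 1 the scenarios that are one failure away from $\mathcal E$ far outweigh $\mathcal E$ itself, which makes such estimates too noisy. Pruning will ensure that whenever one added failure leads into the retained set, many other added failures do so as well. A given route either avoids many of the arcs concerned or can be made to avoid them by detours. The neighboring scenarios can then be heavy only if a much better route exists.

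### 3.1 Detours and levels

A *detour* of a path $Q$ is a path $D$ with $d(D)\le\delta$ that joins two nodes of $Q$ and uses no arc of $Q$. Its *span* $I(D)$ is the subpath of $Q$ between these nodes. The *bypass rate* of a small arc $e\in Q$ is

$$\pi_Q(e)=\min\Big(\{2^\Gamma\}\cup\{d(D)/\ell(I(D)):D\text{ is a detour of }Q,\ e\in I(D)\}\Big).$$

For all other arcs, $\pi_Q(e)=0$. These rates are computed by shortest path calculations.

**Lemma 1** *(i) Let $\sigma,\sigma'$ be paths with $d(\sigma),d(\sigma')\le\delta$. Suppose that they have the same first node and the same last node on $Q$, or that neither meets $Q$. Then $\sum_{e\in\sigma\triangle\sigma'}\ell_e\pi_Q(e)\le2\delta$.*

*(ii) Let $\beta\ge\delta$, $d(Q)\le\beta$ and $1\le\lambda\le2^\Gamma$. There is a family $\mathcal R(Q,\lambda)$ of at most $5\lambda$ paths $R$, each having the endpoints of $Q$ and $d(R)\le3\beta$, such that every small arc with $\pi_Q(e)<\lambda$ is avoided by one of them.*

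*Proof* (i) Between consecutive visits to $Q$, the path $\sigma$ follows either an arc of $Q$ or a detour. Every arc of $(\sigma'\setminus\sigma)\cap Q$ lies in the span of one of these detours. The span of a detour $D$ contributes at most $d(D)$ to the sum. Hence $\sigma'\setminus\sigma$ contributes at most $\delta$, and the same holds for $\sigma\setminus\sigma'$.

(ii) Include $Q$ itself, which avoids all arcs outside $Q$. The remaining arcs in question are covered by the spans of detours with $d(D)<\lambda\ell(I(D))$. Take a minimal subfamily of these spans with the same union. Assigning its members alternately from left to right gives two classes of pairwise arc-disjoint spans.

The detours of one class have total $d$-weight at most $\lambda\beta$. Divide them greedily into groups of weight at most $2\beta$, with all but the last of weight at least $\beta$. For each group, substitute its detours into $Q$. The resulting path avoids their spans and has weight at most $3\beta$. This gives at most $1+2(\lambda+1)\le5\lambda$ paths. □

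For arcs $f,f'$, fix a path $Q_{ff'}$ of minimum $d$-weight from the tail of $f$ to the head of $f'$. We call it a *reference path* and write $\pi_{ff'}$ for its bypass rates. If no such path exists, let $\pi_{ff'}=0$. The *mass* of a tuple of arcs is the product of their lengths.

For $X\subseteq A$ and $\theta>0$, the *level* $\lambda_X^\theta(e)$ of a small arc $e$ is the largest $\lambda\in\{2,4,\dots,2^\Gamma\}$ such that

$$\sum_{(f,f')\in X\times X:\ \pi_{ff'}(e)\ge\lambda}\ell_f\ell_{f'}\ \ge\ \theta .$$

The level is $1$ if there is no such $\lambda$. Levels are nonincreasing in $\theta$. The pairs of $X\times X$ outside $X'\times X'$ have mass at most $2\ell(X)\ell(X\setminus X')$, so

$$\ell(X)\le2\Gamma\ \text{ and }\ \ell(X\setminus X')\le\frac{\theta}{8\Gamma}\quad\Longrightarrow\quad\lambda_X^\theta\le\lambda_{X'}^{\theta/2}.\tag{3}$$

Let $X$ be a set of small arcs. An arc $e\in X$ is *ordinary in $X$* if

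$$\ell\big(\{e'\in X:\lambda_X^{\theta_r}(e')\le\lambda_X^{\theta_r}(e)\}\big)\ge\gamma\qquad\text{for }r=1,2.\tag{4}$$

The arcs violating (4) for a given $r$ have total length less than $\gamma$, as is seen by considering one of largest level. Hence the arcs of $X$ that are not ordinary have total length at most $2\gamma$.

### 3.2 The pruning rule

We define sets $\mathcal E=\mathcal H_0\supseteq\mathcal H_1\supseteq\cdots$. Given $\mathcal H_i$, let

$$L_i(F)=\{e\text{ small}:F+e\in\mathcal H_i\}.$$

A scenario $F\in\mathcal H_i$ is retained in $\mathcal H_{i+1}$ if it satisfies two conditions:

* **(P1)** every small arc $e$ with $F_e\ge1$ is ordinary in $L_i(F-e)$;
* **(P2)** $\sum_e F_e/\ell(L_i(F-e))\le1/\gamma$, where the sum is over the same arcs.

For $0\le j\le\Gamma$, let $\mathcal G_j=\mathcal H_{j\Gamma}$. Define

$$\mathcal E^\circ=\mathcal G_\Gamma,\qquad\varphi=\sum_{j=0}^\Gamma2^{\,j-\Gamma-1}\mathbf 1_{\mathcal G_j}.$$

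Then

$$(1-\zeta)\mathbf 1_{\mathcal E^\circ}\le\varphi\le\mathbf 1_{\mathcal E}.\tag{5}$$

A membership test for $\mathcal H_{i+1}$ needs at most $m^2+1$ tests for $\mathcal H_i$ and polynomial additional work. Thus $\varphi(F)$ can be evaluated with $\exp(\Gamma^{O(1)})$ operations and tests for $\mathcal E$.

**Lemma 2** *The set $\mathcal E^\circ$ has property (i) of Theorem 2.*

*Proof* Let $\mathcal D$ be decreasing. If $F\in\mathcal H_i\cap\mathcal D$ and $e$ is a small arc with $F_e\ge1$, then $F-e\in\mathcal D$ and $e\in L_i(F-e)$. By (1), the scenarios of $\mathcal H_i\cap\mathcal D$ that violate (P1) have probability at most

$$\mathbf E\big[\mathbf 1_{\mathcal D}(F)\,\ell(\{e\in L_i(F)\text{ not ordinary}\})\big]\le2\gamma\Pr(\mathcal D).$$

By Markov's inequality and (1), those that violate (P2) have probability at most

$$\gamma\,\mathbf E\Big[\mathbf 1_{\mathcal D}(F)\sum_{e\in L_i(F)}\frac{\ell_e}{\ell(L_i(F))}\Big]\le\gamma\Pr(\mathcal D).$$

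There are $\Gamma^2$ steps, and $3\gamma\Gamma^2\le\varepsilon$. □

Call $\psi$ *increasing* if $0\le\psi(F)\le\psi(F+e)\le1$ for all $F$ and $e$.

**Lemma 3** *Fix $1\le j\le\Gamma$. To each $F$ with $L_{j\Gamma}(F)\ne\emptyset$ one can assign a set $C(F)$ of small arcs with the following properties.*

*(i) Every arc of $L_{j\Gamma}(F)$ is an ordinary member of $C(F)$.*

*(ii) For every route $P$ and every increasing $\psi$,*

$$w_P\Big(\psi\,\frac{\ell(C\setminus P)}{\ell(C)}\Big)\le2\Gamma^5\,w_P(\psi\mathbf 1_{\mathcal G_{j-1}}),\tag{6}$$

*where the ratio is zero when $C(F)$ is not assigned.*

*Proof* The sets $L_i(F)$ shrink as $i$ grows, and they have length at most $m$. By (P1), $L_{j\Gamma-1}(F)$ has an ordinary member, so its length is at least $\gamma$. Since $2^{\Gamma-1}>m/\gamma$, some $i$ with $(j-1)\Gamma<i<j\Gamma$ satisfies $\ell(L_i(F))\ge\ell(L_{i-1}(F))/2$. Set $C(F)=L_i(F)$. If $e\in L_{j\Gamma}(F)$, then $F+e\in\mathcal H_{i+1}$, and (P1) gives (i).

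The ratio in (6) is at most

$$2\sum_{(j-1)\Gamma<i<j\Gamma}\ \sum_{e\in L_i(F)\setminus P}\frac{\ell_e}{\ell(L_{i-1}(F))}.$$

If $F$ misses $P$ and $e\notin P$, then $F+e$ misses $P$. Also $\psi(F)\le\psi(F+e)$. Hence (1) bounds the left side of (6) by

$$2\sum_i w_P\Big(\psi(F)\,\mathbf 1_{\mathcal H_i}(F)\sum_{e\text{ small}}\frac{F_e}{\ell(L_{i-1}(F-e))}\Big).$$

By (P2), the inner sum is at most $\Gamma^4$ on $\mathcal H_i$. Finally, $\mathcal H_i\subseteq\mathcal G_{j-1}$. □

### 3.3 A sensitivity bound

For a route $P$ and $r\in\{1,2\}$, define

$$M_P^r(F)=\max_{e\text{ small}}\frac{\varphi(F+e)}{\lambda_P^{\theta_r/2}(e)},$$

where an empty maximum is zero. Let $\mathcal N_r(P)$ be the set of routes $P'$ with $d(P'\setminus P)\le3\beta_r$.

**Proposition 2** *If $d(P)\le\Gamma$ and $\psi$ is increasing, then*

$$w_P(\psi M_P^r)\le\Lambda\Big(\max_{P'\in\mathcal N_r(P)}w_{P'}(\psi\varphi)+\zeta\Big).$$

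*Proof* Write $\beta,\rho,\theta$ for $\beta_r,\rho_r,\theta_r$. Fix $1\le j\le\Gamma$, and put

$$M_j(F)=\max_{e\in L_{j\Gamma}(F)}\frac1{\lambda_P^{\theta/2}(e)},\qquad U_j=\max_{P'\in\mathcal N_r(P)}w_{P'}(\psi\mathbf 1_{\mathcal G_{j-1}}).$$

We will show that

$$w_P(\psi M_j)\le\Gamma^{126}(U_j+\zeta).\tag{7}$$

This suffices. Indeed, $M_P^r\le\zeta+\sum_{j\ge1}2^{j-\Gamma-1}M_j$ and $2^{j-\Gamma-1}\mathbf 1_{\mathcal G_{j-1}}\le2\varphi$, so the proposition follows by summing (7) with these weights.

Only scenarios with $L_{j\Gamma}(F)\ne\emptyset$ contribute to (7). Let $C=C(F)$ be given by Lemma 3.

*Scenarios in which $C$ is not almost contained in $P$.* Suppose $\ell(C\setminus P)>\theta/(8\Gamma)$. Since $\ell(P)\le\Gamma$, we have $\ell(C\setminus P)/\ell(C)\ge\theta/(16\Gamma^2)$. By (6) and $M_j\le1$, these scenarios contribute at most $32\Gamma^7U_j/\theta$.

*Classifying the remaining scenarios.* For all other scenarios, $\ell(C)\le2\Gamma$, and (3) gives $\lambda_C^\theta\le\lambda_P^{\theta/2}$. Let $\mathcal A_\lambda$ consist of those for which

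$$\min\{\lambda_C^\theta(e):e\in L_{j\Gamma}(F)\}=\lambda .$$

On $\mathcal A_\lambda$ we have $M_j\le1/\lambda$. The class $\lambda=2^\Gamma$ therefore contributes at most $\zeta$. Fix one of the other $\Gamma$ values of $\lambda$.

Cut $P$ greedily into consecutive blocks. Each block is either *short*, meaning that its $d$-weight is at most $\beta$, or is a single arc of larger weight. Two consecutive blocks weigh more than $\beta$, so there are at most $3\Gamma/\beta$ blocks.

Call $(f,e,f')$ a *useful triple* if its arcs occur in this order in one short block (equalities allowed), $e$ is small, and $\pi_{ff'}(e)<2\lambda$. Then $d(Q_{ff'})\le\beta$. By Lemma 1(ii), we can assign to the triple a path $R\in\mathcal R(Q_{ff'},2\lambda)$ that avoids $e$. These choices do not depend on $F$.

*Many useful triples have their middle arc in $C$.* Let $F\in\mathcal A_\lambda$ and $X=\{e\in C\cap P:\lambda_C^\theta(e)\le\lambda\}$. By Lemma 3(i) and (4), $\ell(X)\ge\gamma/2$. All arcs of $X$ lie in short blocks.

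Discard an arc $e\in X$ if, within its block, the arcs of $X$ up to and including $e$ have length less than $\rho$. Do the same in the opposite direction. The discarded length is at most $2\rho\cdot3\Gamma/\beta\le\gamma/4$.

Each remaining arc $e$ is enclosed within its block by pairs from $X\times X$ of mass at least $\rho^2=2\theta$. Since $\lambda_C^\theta(e)\le\lambda$, the pairs among them with $\pi_{ff'}(e)\ge2\lambda$ have mass less than $\theta$. Thus the useful triples with $e\in C$ have mass at least $\gamma\theta/4$.

*Few of the assigned paths are hit.* Let $Y(F)$ be the mass of all useful triples whose assigned path is hit by $F$. A short block contributes at most $\beta^3$ to $Y$. Its expected contribution is at most $3\beta^4$, because each assigned path has length at most $3\beta$.

Since $G$ is acyclic, paths assigned in different blocks have no common arc. The contributions of the blocks are therefore independent. Using $\mathrm e^y\le1+(\mathrm e-1)y$ for $y\in[0,1]$, we obtain

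$$\Pr(Y>20\Gamma\beta^3)\le\exp\big(9(\mathrm e-1)\Gamma-20\Gamma\big)\le\zeta .$$

Moreover, $20\Gamma\beta^3\le\gamma\theta/8$, because $\beta\le\Gamma^{-18}$.

*Rerouting.* For $R\in\mathcal R(Q_{ff'},2\lambda)$, let $P^R\in\mathcal N_r(P)$ be obtained by substituting $R$ for the part of $P$ between its endpoints. Suppose that $F\in\mathcal A_\lambda$ misses $P$ and that $Y(F)\le\gamma\theta/8$. Then useful triples of mass at least $\gamma\theta/8$ have $e\in C\setminus P^R$ with $F$ missing $P^R$. Consequently,

$$\sum_{(f,f')}\ell_f\ell_{f'}\sum_{R\in\mathcal R(Q_{ff'},2\lambda)}\mathbf 1\{F\text{ misses }P^R\}\,\frac{\ell(C\setminus P^R)}{\ell(C)}\ \ge\ \frac{\gamma\theta}{16\Gamma}.$$

Here the outer sum runs over pairs occurring in order in a short block. These pairs have mass at most $\Gamma^2$, and each inner sum has at most $10\lambda$ terms. Multiply by $\psi(F)$, take expectations, and apply (6) to each route $P^R$. This yields

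$$w_P(\psi\mathbf 1_{\mathcal A_\lambda})\le\frac{16\Gamma}{\gamma\theta}\cdot\Gamma^2\cdot10\lambda\cdot2\Gamma^5U_j+\zeta=\frac{320\,\lambda\,\Gamma^{12}U_j}{\theta}+\zeta .$$

The factor $\lambda$ cancels against $M_j\le1/\lambda$. Adding all contributions gives

$$w_P(\psi M_j)\le(32\Gamma^7+320\Gamma^{13})\,U_j/\theta+(\Gamma+1)\zeta .$$

Since $1/\theta\le2\Gamma^{112}$, this proves (7). □

## 4 Column generation

### 4.1 The algorithm

Draw a *pool* of $2^{3\Gamma}$ independent scenarios, and let $\tilde w_P$ denote $w_P$ with the expectation replaced by the pool average. There are at most $2^m$ routes. By Hoeffding's inequality [11] and a union bound, the following holds with probability at least $1-\xi$:

$$|\tilde w_P(\psi)-w_P(\psi)|\le\zeta\quad\text{for all routes }P\text{ and all }\psi\in\{\mathbf 1_{\mathcal E},M_P^2\}\cup\{\varphi(\cdot+e):e\in A\}.\tag{8}$$

A *descriptor* consists of:

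1. two nodes $u$ and $v$;
2. a list $\mathcal Q$ of at most $\Lambda$ reference paths;
3. for each $Q\in\mathcal Q$, either a first and a last node on $Q$, or the instruction to avoid all nodes of $Q$;
4. target values in $[0,\delta]$ for $a$ and $\bar\ell$, taken from the respective grids, where $\bar\ell_e$ is $\ell_e$ rounded up to a multiple of $\delta/(2n)$;
5. scenarios $F^1,\dots,F^T$ from the pool, where $T=\lceil\Gamma/\delta^2\rceil$, and a multiple $\hat H\in[0,1]$ of $\zeta$.

For small arcs $e$, a descriptor defines

$$\mu(e)=1+\sum_{Q\in\mathcal Q}\pi_Q(e),\qquad\bar M(F)=\max_{e\text{ small}}\frac{\varphi(F+e)}{\mu(e)},\qquad\hat g_e=\frac{\hat H}{T}\sum_{i=1}^T\frac{\varphi(F^i+e)}{\bar M(F^i)},\tag{9}$$

with $0/0=0$. For other arcs, let $\mu(e)=1$ and $\hat g_e=0$.

The *segment* of the descriptor is a $u$-$v$ path $\sigma$ that minimizes $\sum_{e\in\sigma}\ell_e\hat g_e$ subject to items 3 and 4, if such a path exists. It can be found in polynomial time once $\hat g$ is known. Item 3 is enforced by deleting the forbidden nodes and all arcs that jump over a required node in the topological order. Item 4 is enforced by dynamic programming over the two grids, as in [10].

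**Algorithm 1** (Pricing)

1. Draw the pool and compute the segment of every descriptor.
2. Form every route $P$ with $a(P)\le1+\varepsilon$ that is a concatenation of at most $5\Gamma/\delta$ segments and single arcs.
3. Return one of these routes that maximizes $\tilde w_P(\mathcal E)$, if there is any.

There are $\exp(\Gamma^{O(1)})$ descriptors, and hence $\exp(\Gamma^{O(1)})$ concatenations. The running time and the cost bound are therefore as stated in Theorem 2.

### 4.2 Replacing one segment

Assume (8) and $z\ge\xi$. Let $V(t)=\max\{w_P(\varphi):a(P)\le t\}$. By (5),

$$V(1+\varepsilon/2)\ge(1-\zeta)z\ge\xi/2 .$$

Since $V(t)\le1$, the value cannot double at each of $\Gamma$ successive steps of size $6\beta_1$. Also $6\beta_1\Gamma\le\varepsilon/2$. We can therefore fix $t\in[1+\varepsilon/2,1+\varepsilon]$ such that, with $V=V(t)$,

$$V(t+6\beta_1)\le2V,\qquad V\ge(1-\zeta)z\ge\xi/2.\tag{10}$$

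**Proposition 3** *Let $P$ be a route with $a(P)\le t$ and $w_P(\varphi)\ge V/2$, and let $\sigma^*$ be a subpath of $P$ with $d(\sigma^*)\le\delta/2$. Then some descriptor has a segment $\sigma$ with the endpoints of $\sigma^*$ and with $a(\sigma)=a(\sigma^*)$, such that the route $P^\sigma$ obtained by substituting $\sigma$ for $\sigma^*$ satisfies*

$$w_{P^\sigma}(\varphi)\ge w_P(\varphi)-65\Lambda^4\delta^2V .$$

*Proof* Since $w_P(\varphi)\le\mathrm e^{-\ell(P)}$, we have $d(P)\le\ln(4/\xi)+2\le\Gamma-1$. Proposition 2 therefore applies to $P$ and to every $P'\in\mathcal N_2(P)$. Taking $\psi=1$ and using (10), we get

$$w_P(M_P^2)\le3\Lambda V,\qquad w_{P'}(M_{P'}^1)\le3\Lambda V\quad\text{for all }P'\in\mathcal N_2(P).\tag{11}$$

*Choosing the reference paths.* Draw $\Lambda$ pairs from $P\times P$ independently, with probability proportional to mass, and let $\mathcal Q$ consist of their reference paths. If $\ell(P)=0$, take $\mathcal Q$ empty.

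If a small arc $e$ has $\lambda_P^{\theta_2/2}(e)=\lambda>1$, then each pair has $\pi_{ff'}(e)\ge\lambda$ with probability at least $\theta_2/(2\Gamma^2)$. The probability that no pair does is at most $\exp(-\Gamma^{14}/4)<1/m$. Hence we can fix $\mathcal Q$ so that $\lambda_P^{\theta_2/2}\le\mu$ on all small arcs.

For $P'\in\mathcal N_2(P)$ we have $\ell(P'\setminus P)\le3\beta_2\le\theta_1/(16\Gamma)$. Thus (3) gives

$$\lambda_{P'}^{\theta_1/2}\le\lambda_P^{\theta_1/4}\le\lambda_P^{\theta_2/2}\le\mu .\tag{12}$$

*Choosing the scenarios.* Put $g_e=w_P(\varphi(\cdot+e))$ and $H=\tilde w_P(\bar M)\le1$. By (12), $\bar M\le M_P^2$. Hence (8) and (11) give $H\le4\Lambda V$.

If $H>0$, draw $F^1,\dots,F^T$ independently from the pool, with probability proportional to $\bar M(F)\mathbf 1\{F\text{ misses }P\}$. For a small arc $e$, the ratio $\varphi(F^i+e)/\bar M(F^i)$ lies in $[0,\mu(e)]$ and has mean $\tilde w_P(\varphi(\cdot+e))/H$. By Hoeffding's inequality, all sample averages are within $\delta\mu(e)$ of their means with probability at least $1-2m\mathrm e^{-2\Gamma}>0$.

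Fix such a sample, and let $\hat H$ be $H$ rounded down to a multiple of $\zeta$. Then, for every small arc,

$$|\hat g_e-g_e|\le(4\Lambda V\delta+2\zeta)\mu(e)\le5\Lambda\delta V\mu(e).\tag{13}$$

If $H=0$, then (13) holds with $\hat H=0$ and any sample.

*The segment.* Complete the descriptor with the data of $\sigma^*$ in items 1, 3 and 4, and let $\sigma$ be its segment. Then $d(\sigma)\le\bar\ell(\sigma^*)+a(\sigma^*)\le\delta$. In particular, all arcs of positive length in $\sigma\cup\sigma^*$ are small. Lemma 1(i) gives

$$\sum_{e\in\sigma\triangle\sigma^*}\ell_e\mu(e)\le2\delta(1+\Lambda)\le s,\qquad\text{where } s=4\Lambda\delta.\tag{14}$$

The path $\sigma^*$ is feasible for the problem that defines $\sigma$. Hence (13) and (14) imply

$$\sum_{e\in\sigma\setminus\sigma^*}\ell_eg_e-\sum_{e\in\sigma^*\setminus\sigma}\ell_eg_e\le5\Lambda\delta Vs=20\Lambda^2\delta^2V.\tag{15}$$

*The effect of the substitution.* Let $\psi$ be the indicator that $F$ hits $\sigma\setminus\sigma^*$. This function is increasing. The substitution loses the scenarios that miss $P$ and hit $\sigma\setminus\sigma^*$. By (1), their value is at most $\sum_{e\in\sigma\setminus\sigma^*}\ell_eg_e$.

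It gains every scenario $F+e$ in which $F$ misses $P\cup\sigma$ and $e\in\sigma^*\setminus\sigma$. These scenarios are distinct, and by (1) their value is $\sum_{e\in\sigma^*\setminus\sigma}\ell_e\,w_P\big((1-\psi)\varphi(\cdot+e)\big)$. By (12), $\varphi(F+e)\le\mu(e)M_P^2(F)$ for small $e$. Combining these facts with (14) and (15), we obtain

$$w_P(\varphi)-w_{P^\sigma}(\varphi)\le20\Lambda^2\delta^2V+s\,w_P(\psi M_P^2).\tag{16}$$

It remains to bound the last term. For $P'\in\mathcal N_2(P)$, equations (1), (12), (14) and (11) give

$$w_{P'}(\psi\varphi)\le\sum_{e\in\sigma\setminus\sigma^*}\ell_e\,w_{P'}(\varphi(\cdot+e))\le s\,w_{P'}(M_{P'}^1)\le3\Lambda Vs .$$

Now apply Proposition 2 with $r=2$ and this $\psi$:

$$w_P(\psi M_P^2)\le\Lambda(3\Lambda Vs+\zeta)\le4\Lambda^2Vs .$$

The right side of (16) is therefore at most $(20\Lambda^2+64\Lambda^4)\delta^2V\le65\Lambda^4\delta^2V$. □

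### 4.3 Assembling the route

*Proof of Theorem 2* Property (i) is Lemma 2. The running time and the cost bound were established in Sect. 4.1. Assume $z\ge\xi$ and (8), and take a route $P$ with $a(P)\le t$ and $w_P(\varphi)=V$.

As above, $d(P)\le\Gamma$. Cut $P$ greedily into at most $5\Gamma/\delta$ pieces, each of which is a single arc or has $d$-weight at most $\delta/2$. Replace the pieces of weight at most $\delta/2$ one at a time by Proposition 3. Each replacement preserves $a(P)$ and leaves the other pieces in place. The accumulated loss never exceeds

$$\frac{5\Gamma}{\delta}\cdot65\Lambda^4\delta^2V=\frac{325\,\Gamma}{\Lambda}V\le\frac V\Gamma ,$$

so the hypothesis $w_P(\varphi)\ge V/2$ holds at every step.

The final route is among those formed by Algorithm 1. By (5), (8) and (10), the returned route $\hat P$ satisfies

$$w_{\hat P}(\mathcal E)\ge(1-1/\Gamma)(1-\zeta)z-2\zeta\ge(1-\varepsilon)z .$$

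This completes the proof. □

## 5 Conclusions

On acyclic networks, the reliable $h$-paths problem with unlimited arc sharing can be approximated within the constant factors of Theorem 1, for arbitrary arc reliabilities. For fixed $\varepsilon$, the time is quasi-polynomial in the input size, $h$ and $1/\tau$. Although pricing is APX-hard, a route generation method can afford to ignore the scenarios responsible for that hardness.

The exponents in the running time are very large, and the algorithm is not intended for computation. It remains open whether a constant factor can be reached in polynomial time. We also do not know whether $1-1/\mathrm e$, which is optimal for general coverage problems [9], is optimal here.

Acyclicity is used in Lemma 1, in the independence of the blocks in Proposition 2, and in the substitution of segments. Networks with cycles will need further ideas. Finally, our loss in reliability is a fraction of $\tau$. When $\tau$ is very close to one, it would be preferable to approximate the failure probability $1-\tau$ within a constant factor, with a running time that is quasi-polynomial in $1/(1-\tau)$.
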